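\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Cs}{\mathscr{C}}
\newcommand{\Es}{\mathscr{E}}
\newcommand{\Os}{\mathscr{O}}
\newcommand{\Ss}{\mathscr{S}}
\newcommand{\Us}{\mathscr{U}}
\newcommand{\Vs}{\mathscr{V}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
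\newcommand{\Bt}{\widetilde{\mathcal{B}}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\Pt}{\mathrm{P}}
\newcommand{\cc}{\boldsymbol{c}}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\jb}[1]{\langle #1\rangle}

\begin{document}

\title[Stagnation points and Gaussian equivalence for CBFeD equations]
{Stagnation points and the sharp threshold for Gaussian equivalence of the
stochastic convective Brinkman-Forchheimer extended Darcy equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the stochastic convective Brinkman-Forchheimer extended Darcy (CBFeD) system
\begin{align*}
&\mathrm{d}X+\big[-\mu\Delta X+(X\cdot\nabla)X+\alpha X+\beta|X|^{r-1}X+\gamma|X|^{q-1}X+\nabla p\big]\dd t\\
&\qquad=f\dd t+(\mathrm I-\Delta)^{-\e/2}\dd W,\qquad \nabla\cdot X=0,
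\end{align*}
on the torus $\TT^d$, $d\in\{2,3\}$. Here $\mu,\alpha,\beta>0$, $\gamma\in\R$, $1\le q<r$, either $r>3$ or $r=3$ with $2\beta\mu>1$, the force $f$ is smooth and independent of time, and $\e>\frac d2+1$. The transition probabilities are known to have full support. We determine their Lebesgue decomposition with respect to the Gaussian invariant measure of the linear system. Let $m$ be the smallest exponent occurring in the drag that is not an odd integer, with $m=\infty$ if there is none. If $\e<m+1+\frac d2$, all transition probabilities and the invariant measure are equivalent to the Gaussian measure. If $\e\ge m+1+\frac d2$, they are equivalent to it on the set of velocity fields without stagnation points. Their remaining part has positive mass and is singular with respect to every Gaussian measure. The singularity comes from an explicit small-scale law that holds at every stagnation point.
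\end{abstract}

\maketitle

\section{Introduction}

Slow flow through a porous medium obeys Darcy's law, which makes the pressure gradient proportional to the velocity $y$. At higher speeds one adds Forchheimer's quadratic correction, and often a cubic one (see \cite{MTT}):
\[
-\nabla p=a_0y+a_1|y|y+a_2|y|^2y .
\]
The analysis of such models has concentrated on the growth of the drag at large velocities, because this growth gives uniqueness in three dimensions. The present paper concerns the drag at zero velocity. The term $|y|y$ is not smooth at $y=0$, so it creates a weak singularity at every stagnation point of the flow. For the randomly forced model below, we show that these finitely many points decide whether the law of the velocity is equivalent to a Gaussian measure.

\subsection{The model}
Let $\TT^d=(\R/2\pi\mathbb Z)^d$. The stochastic convective Brinkman-Forchheimer extended Darcy (CBFeD) equations are
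\begin{equation}\label{model}
\left\{
\begin{aligned}
&\mathrm{d}X+\big[-\mu\Delta X+(X\cdot\nabla)X+\alpha X+F(X)+\nabla p\big]\dd t
=f\dd t+(\mathrm I-\Delta)^{-\e/2}\dd W,\\
&\nabla\cdot X=0,\qquad X(0)=x,
\end{aligned}\right.
\end{equation}
where
\[
F=\beta F_r+\gamma F_q,\qquad F_\rho(y):=|y|^{\rho-1}y .
\]
The process $W$ is a cylindrical Wiener process on the space $\HH$ of divergence-free fields in $\mathrm L^2(\TT^d;\R^d)$. No mean-zero condition is imposed. We write $\Pt_t(x,\cdot)$ for the law of $X(t)$. The following assumptions hold throughout the paper.

\begin{hypothesis}\label{hyp}
We have $d\in\{2,3\}$, $\mu,\alpha,\beta>0$, $\gamma\in\R$ and $1\le q<r$. Either $r>3$, or $r=3$ and $2\beta\mu>1$. The force $f\in\HH$ is smooth and independent of time, and $\e>\frac d2+1$.
\end{hypothesis}

These are the critical and supercritical equations of Gautam and Mohan \cite{GM}, with the family of noises in \cite[Example 4.1]{GM}.

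The map $F_\rho$ is a polynomial exactly when $\rho$ is an odd integer. Among the non-polynomial terms that occur in $F$ with a nonzero coefficient, let $bF_m$ be the one with the smallest exponent. Thus $m>1$ and $b\neq0$. If $F$ is a polynomial, we put $m=\infty$. We define
\begin{equation}\label{crit}
\e_*:=m+1+\frac d2 .
\end{equation}

\subsection{Literature review}

\subsubsection{The deterministic and stochastic problems}
For well-posedness and regularity of the deterministic equations we refer to \cite{HR,KZ,MTT}. Mohan \cite{Mo1} constructed pathwise unique solutions of the stochastic equations with $\gamma=0$ by monotonicity, and studied their ergodicity in \cite{Mo2}. The energy estimates for \eqref{model} are in \cite{GM}.

\subsubsection{Irreducibility}
Approximate controllability is the standard route to irreducibility; see \cite{Fl} for the Navier-Stokes equations. By this route, \cite[Theorem 5.1]{GM} shows that $\Pt_t(x,\cdot)$ charges every nonempty open subset of $\HH$. The motivation there is Doob's theorem, which deduces unique ergodicity from the mutual equivalence of the transition probabilities (see \cite{DZ}, and \cite{LX,SZ} for recent work). Full support does not identify the null sets of a measure. For instance, the transition probabilities in \cite[Example 3.15]{HM} have full support and can be mutually singular. This leaves the question of which Borel sets the solution of \eqref{model} reaches.

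\subsubsection{Equivalence with a Gaussian measure}
The natural reference measure is the Gaussian law of the linear equation. Equivalence with it means that the small scales of the flow are those of the linear dynamics. For fluid equations this was first proved with hyperviscosity, by Girsanov's theorem and its time-shifted version \cite{Fe,MS}; see also \cite{MRS}. The closest earlier result is due to Coe, Hairer and Tolomeo \cite{CHT}. They proved equivalence for the two-dimensional Navier-Stokes equations with ordinary viscosity, by comparison with a ``twisted'' equation that preserves the Gaussian measure. In the opposite direction, singularity is known for the $\Phi^4_3$ measure \cite{BG} and for a class of singular stochastic PDEs \cite{HKN}. In those examples it is caused by the roughness of the noise.

\subsection{Difficulties, novelties and approaches}
Let $\G$ be the centred Gaussian measure on $\HH$ with covariance $\frac1{2\mu}(\mathrm I-\Delta)^{-\e-1}$. By Kakutani's theorem and $d\le3$, it is equivalent to the invariant measure of the linear part of \eqref{model}. We split the continuous fields in $\HH$ into
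\[
\Os:=\{u:\ u(z)\neq0\text{ for all }z\in\TT^d\},\qquad
\Ss:=\{u:\ u(z)=0\text{ for some }z\in\TT^d\}.
\]
Let $\nu$ be the invariant measure of \eqref{model}, or any $\Pt_t(x,\cdot)$ with $t>0$ and $x\in\HH$. Under Hypothesis \ref{hyp}, our main result (Theorem \ref{main}) says the following.
\begin{itemize}
\item If $\e<\e_*$, then $\nu$ is equivalent to $\G$.
\item If $\e\ge\e_*$, then $\nu$ and $\G$ are equivalent on $\Os$, while the restriction of $\nu$ to $\Ss$ is singular with respect to every Gaussian measure. Both sets have positive $\nu$-measure.
\end{itemize}
Thus equivalence is lost when the noise becomes \emph{smoother}, and beyond the threshold $\nu$ is neither equivalent nor singular to $\G$. For the quadratic-cubic law ($q=2$, $r=3$, $\gamma\ne0$, $2\beta\mu>1$), the threshold is $\e=4$ in two dimensions and $\e=\frac92$ in three.

The value \eqref{crit} has a simple explanation. Near a non-degenerate zero of the velocity, the non-smooth part of the drag is homogeneous of degree $m$ to leading order. At a small scale $\ell$ the viscous response to it has size $\ell^{m+2}$, whereas the Gaussian fluctuations have size $\ell^{\e+1-d/2}$. Three difficulties arise in turning this into a proof.

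First, the convective term is too rough to be removed by a Girsanov transformation, even a time-shifted one. We use the twisted nonlinearity of \cite{CHT}, and we compare the two equations through an explicit feedback control that works in dimensions two and three.

Second, the positions of the stagnation points depend on the noise. They could be degenerate, or could lie where the noise behaves atypically. We exclude both possibilities by varying the constant Fourier mode of the noise and applying the area formula. This is where we use that the mean of the velocity is free.

Third, at $\e=\e_*$ the two contributions have the same size, so regularity cannot separate them. Moreover, a stagnation point moves by a distance $\ell$ in time $\ell^2$, so the singular profile remains random at every scale. We average over dyadic scales and compute the limit by the ergodic theorem (Theorem \ref{local}). In the limit, the motion of the stagnation point appears as an additional anisotropic viscosity.

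\subsection{Organization of the paper}
Section \ref{prelim} contains the estimates on the operators. Section \ref{twisted} treats the twisted system and its control problem. In Section \ref{stoch} we show that all transition probabilities of \eqref{model} are equivalent, which reduces the problem to small times. Section \ref{stag} describes the flow at its stagnation points. The main theorem is proved in Section \ref{final}, which ends with an application to the identification of the drag law from a single velocity field.

\section{Functional settings and preliminaries}\label{prelim}

\subsection{Function spaces}
Let $\Pc$ be the Leray projection, $\mathrm A=-\Delta$ and $\Lambda=(\mathrm I+\mathrm A)^{1/2}$. The Sobolev space $\HH^a$ has norm $\|u\|_a=\|\Lambda^au\|_{\mathrm L^2}$, and $\VV=\HH^1$. We denote by $\Cs^a$ the closure of the trigonometric polynomials in the Besov space $\mathrm B^a_{\infty,\infty}$. For non-integer $a>0$ its norm is equivalent to the H\"older norm. The projection $\Pc$ is bounded on both scales, and $\Cs^{a'}\subset\HH^a$ for $a'>a$; see \cite{BCD}. Velocity fields are always divergence-free, but we use the same norms for other fields, such as $F(u)$.

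Let $\Es=\Os\cup\Ss$ be the space of continuous fields in $\HH$, with the norm $\|\cdot\|_\infty$. All these spaces are separable, so the Borel subsets of those contained in $\HH$ are Borel in $\HH$. A zero $z$ of a $\mathrm C^1$ field $u$ is \emph{non-degenerate} if the Jacobian matrix $\nabla u(z)$ is invertible.

\subsection{Linear operator}
Put $L=\mu\Lambda^2$. For $c\ge0$ and $0<t\le1$, the operator $e^{-tL}$ maps $\HH^a$ to $\HH^{a+c}$, and $\Cs^a$ to $\Cs^{a+c}$, with norm at most $Ct^{-c/2}$. Moreover,
\begin{equation}\label{heat}
\|e^{-tL}u\|_\infty\le\|u\|_\infty,\qquad \|e^{-tL}u\|_\infty\le Ct^{-1/2}\|u\|_{\Cs^{-1}} .
\end{equation}
We take $W$ to be two-sided and set
\[
\sigma=\e+1,\qquad s_0=\sigma-\frac d2>2,\qquad \Wc=\Lambda^{-\e}W,\qquad Z(t)=\int_0^te^{-(t-v)L}\dd\Wc(v).
\]
Note that
\begin{equation}\label{reform}
\e<\e_*\iff s_0<m+2\iff \e-1<m+\frac d2 .
\end{equation}
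The measure $\G$ is invariant for the equation $\mathrm dZ+LZ\dd t=\mathrm d\Wc$. By Kolmogorov's criterion, $\G(\Cs^a)=1$ and $Z$ has continuous paths in $\Cs^a$ for every $a<s_0$. Since $\e-\frac d2>1$, the process $\Wc$ is a Wiener process in $\mathrm C^1$. Its paths in that space are locally H\"older continuous of every order below $\frac12$ and grow at most linearly. By the symmetries of the lattice, $\Wc(\cdot,z)$ is for each $z$ a Brownian motion in $\R^d$ with covariance $\varsigma\mathrm I$, where
\[
\varsigma=(2\pi)^{-d}\Big(1+\frac{d-1}{d}\sum_{k\in\mathbb Z^d\setminus\{0\}}\jb{k}^{-2\e}\Big),\qquad \jb k=(1+|k|^2)^{1/2}.
\]

We fix $\delta\in(0,1)$ so small that $s:=s_0-2\delta$ satisfies
\begin{equation}\label{param}
s>2,\qquad s\ge\e-1+\delta,\qquad 2s\ge\sigma,\qquad 2s+1-\sigma-\delta>\frac d2 .
\end{equation}
This is possible because all four inequalities are strict at $\delta=0$. The last one then reads $\sigma>\frac{3d}2-1$, which follows from $\sigma>\frac d2+2$ and $d\le3$. We also require that $s_1:=s_0-\delta$ is not an integer and, when $\e<\e_*$, that $\e-1+\delta<m+\frac d2$. Observe that $0<\e-s<1$.

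\subsection{Bilinear operator}
Let $\Bc(u)=\Pc[(u\cdot\nabla)u]$. Following \cite{CHT}, we introduce the twisted operator
\[
\Bt(u,v)=\Lambda^{-\sigma}\Pc\big[(u\cdot\nabla)\Lambda^\sigma v\big],\qquad \Bt(u)=\Bt(u,u).
\]
Both products are understood in divergence form.

\begin{lemma}\label{bilinear}
For $u,v\in\HH^s$,
\[
\|\Bt(u,v)\|_{s-1}\le C\|u\|_s\|v\|_s,\qquad \|\Bc(u)-\Bt(u)\|_{\e-1+\delta}\le C\|u\|_s^2 .
\]
\end{lemma}

\begin{proof}
Since $s>\frac d2$, multiplication by an element of $\mathrm H^s$ is bounded on $\mathrm H^a$ for $|a|\le s$. The choice $a=s-\sigma$ gives the first bound.

For the second bound we may assume that $u$ is a trigonometric polynomial. If $j+l=k$, incompressibility gives $\hat u_j\cdot l=\hat u_j\cdot k$. Put $u_j^*=\jb j^s|\hat u_j|$. The $k$-th Fourier coefficient of $\Lambda^{\e-1+\delta}(\Bc(u)-\Bt(u))$ is then bounded by $\sum_{j+l=k}w(j,l)u_j^*u_l^*$, where
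\[
w(j,l)=\jb k^{\delta-2}\min\{\jb k,\jb l\}\,\big|\jb k^\sigma-\jb l^\sigma\big|\,\jb j^{-s}\jb l^{-s}.
\]
Let $n$ and $N$ be the smallest and the largest of $\jb j,\jb l,\jb k$. The middle one is comparable to $N$. The mean value theorem gives $|\jb k^\sigma-\jb l^\sigma|\le C\jb jN^{\sigma-1}$, so
\[
w(j,l)\le C\jb k^{\delta-1}\jb j^{1-s}\jb l^{1-s}N^{\sigma-2}.
\]
If $n=\jb k$, this is at most $Cn^{\delta-1}N^{\sigma-2s}$. Otherwise it is at most $Cn^{1-s}N^{\sigma-2+\delta-s}$. By \eqref{param} the exponent of $N$ is non-positive in both cases, so $w\le Cn^{-(2s+1-\sigma-\delta)}$. This weight is square summable over $\mathbb Z^d$. Pair with a sequence in $\ell^2$ and attach the weight to the factor of lowest frequency. That factor then belongs to $\ell^1$, and Young's inequality completes the proof.
\end{proof}

\subsection{Nonlinear operator}
Define
\[
\Nc(u)=f+(\mu-\alpha)u-\Bc(u)-\Pc F(u),\qquad \Rc(u)=\Nc(u)+\Bt(u),
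\]
so that \eqref{model} becomes
\begin{equation}\label{abstract}
\mathrm dX+LX\dd t=\Nc(X)\dd t+\mathrm d\Wc,\qquad X(0)=x .
\end{equation}
We recall the usual monotonicity estimate (cf.\ \cite[Proposition 2.1]{GM}). There is $\kappa\ge0$ such that, for $u,v\in\VV\cap\mathrm L^{r+1}$ and $w=u-v$,
\begin{equation}\label{mono}
\langle Lw-\Nc(u)+\Nc(v),w\rangle\ge\frac\mu2\|\nabla w\|_0^2-\kappa\|w\|_0^2 .
\end{equation}
Indeed, $\langle\Bc(u)-\Bc(v),w\rangle=-\frac12\int(w\cdot\nabla)w\cdot(u+v)$, whose modulus is at most
\[
\frac\mu2\|\nabla w\|_0^2+\frac1{4\mu}\int(|u|^2+|v|^2)|w|^2 .
\]
Pointwise, we have
\begin{align*}
(F_r(u)-F_r(v))\cdot w&\ge\tfrac12(|u|^{r-1}+|v|^{r-1})|w|^2,\\
|F_q(u)-F_q(v)|&\le q(|u|^{q-1}+|v|^{q-1})|w| .
\end{align*}
Under Hypothesis \ref{hyp}, the function $\frac\beta2t^{r-1}-\frac1{4\mu}t^2-q|\gamma|t^{q-1}$ is bounded below on $[0,\infty)$. This gives \eqref{mono}.

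The comparison with the twisted system will take place on the set
\[
\Us:=\begin{cases}
\{u\in\Cs^{s_1}:\text{ every zero of $u$ is non-degenerate}\},&\e<\e_*,\\
\Cs^{s_1}\cap\Os,&\e\ge\e_* .
\end{cases}
\]

\begin{lemma}\label{compose}
The set $\Us$ is open in $\Cs^{s_1}$, and $\Rc:\Us\to\HH^{\e-1+\delta}$ is locally bounded.
\end{lemma}

\begin{proof}
Put $a=\e-1+\delta$, so that $0<a\le s<s_1$. By Lemma \ref{bilinear}, it suffices to bound $\|F(u)\|_a$ for $u$ near a given $u_0\in\Us$. If $u_0\in\Os$, then nearby fields lie in $\Os$ and $F$ is smooth near the range of $u_0$. Hence $F(u)$ is bounded in $\Cs^{s_1}$.

Now let $\e<\e_*$ and suppose that $u_0$ has zeros. By the inverse function theorem, every $u$ close to $u_0$ has the same finite number of zeros $z_i$. They are non-degenerate and uniformly separated, and $|u(z)|\ge c\min_i|z-z_i|$ with $c>0$ independent of $u$. In particular, $\Us$ is open.

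Polynomial terms of $F$ are again bounded in $\Cs^{s_1}$. For a non-polynomial term $F_\rho$ we have $\rho\ge m$, and a dyadic partition of unity gives
\[
F_\rho(y)=H_0(y)+\sum_{j\ge j_0}2^{-j\rho}H(2^jy),
\]
where $H_0$ is smooth and $H\in\mathrm C_c^\infty(\R^d\setminus\{0\})$. For $j_0$ large, $H(2^ju)$ is supported in the disjoint balls $B(z_i,C2^{-j})$. Since $u(z_i)=0$ and $s_1>1$, the maps $\zeta\mapsto2^ju(z_i+2^{-j}\zeta)$ are bounded in $\mathrm C^{s_1}(B(0,2C))$, uniformly in $j$ and $u$. Their compositions with $H$ are bounded in $\mathrm C^{s_1}$ and supported in a fixed ball, so they are bounded in $\mathrm H^a(\R^d)$. Scaling back gives
\[
\|H(2^ju)\|_a\le C2^{j(a-d/2)} .
\]
The series therefore converges in $\mathrm H^a$, uniformly in $u$, because $a<m+\frac d2\le\rho+\frac d2$.
\end{proof}

\section{Controllability of the twisted system}\label{twisted}

For $R>0$, let $\pi_R$ be the radial retraction of $\HH^s$ onto its closed ball of radius $R$, and put $\Bt_R(u)=\Bt(\pi_Ru)$. By Lemma \ref{bilinear}, $\Bt_R:\HH^s\to\HH^{s-1}$ is bounded and Lipschitz. Hence the system
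\begin{equation}\label{tw}
\mathrm dU+\big[LU+\Bt_R(U)\big]\dd t=h\dd t+\mathrm d\Wc,\qquad U(0)=u\in\HH^s,
\end{equation}
has a unique pathwise mild solution $U^{u,h}\in\mathrm C([0,T];\HH^s)$ whenever $h$ lies in $\mathrm L^\infty(0,T;\HH^{s-1})$ or in $\mathrm L^2(0,T;\HH^\e)$.

The next proposition replaces a force that is too rough for Girsanov's theorem by an admissible control with the same effect at time $T$. It is a variant of the comparison arguments of \cite{MS,CHT}. The feedback is of the kind used in coupling by change of measure \cite{Wa}.

\begin{proposition}\label{control}
For every $R>0$ there are $T_R\in(0,1]$ and $C_R>0$ with the following property. Let $T\le T_R$ and $x,u\in\HH^s$, and let $g$ be progressively measurable with $\|g(t)\|_{\e-1+\delta}\le R$. Then there is a progressively measurable control $h$ such that, almost surely,
\begin{gather}
U^{u,h}(T)=U^{x,g}(T),\qquad \sup_{t\le T}\|U^{u,h}(t)-U^{x,g}(t)\|_s\le\|x-u\|_s+1,\label{meet}\\
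\|h\|_{\mathrm L^2(0,T;\HH^\e)}\le C_R\big(T^{\delta/2}+T^{-1}\|x-u\|_s\big).\label{cost}
\end{gather}
\end{proposition}

\begin{proof}
Write $Y=U^{x,g}$. We solve the equation
\begin{equation}\label{heq}
\begin{aligned}
h(t)={}&\frac1Te^{-tL}(x-u)+\int_0^te^{-(t-v)L}\frac{g(v)}{T-v}\dd v\\
&+\int_0^te^{-(t-v)L}\,\frac{\Bt_R\big(Y(v)-(T-v)h(v)\big)-\Bt_R(Y(v))}{T-v}\dd v
\end{aligned}
\end{equation}
in $\mathrm L^2(0,T;\HH^\e)$. The first term has $\HH^\e$-norm at most $CT^{-1}t^{-(\e-s)/2}\|x-u\|_s$, which is square integrable because $\e-s<1$. The second term has $\HH^\e$-norm at most
\[
CR\int_0^t(t-v)^{-\frac{1-\delta}2}(T-v)^{-1}\dd v\le CR\,(T-t)^{-\frac{1-\delta}2},
\]
and the $\mathrm L^2(0,T)$-norm of this function is $CRT^{\delta/2}$.

The quotient in the third term vanishes for $h=0$. As a function of $h(v)$, it is Lipschitz from $\HH^\e\subset\HH^s$ to $\HH^{s-1}$, with a constant depending only on $R$. By Young's inequality, the third term is Lipschitz on $\mathrm L^2(0,T;\HH^\e)$ with constant $C_RT^{(1-\e+s)/2}$. For small $T_R$, Picard iteration therefore gives a progressively measurable solution satisfying \eqref{cost}.

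Put $w(t)=(T-t)h(t)$. By \eqref{heq}, in the mild sense on $[0,T)$,
\[
\dot w+Lw=-h+g+\Bt_R(Y-w)-\Bt_R(Y),\qquad w(0)=x-u .
\]
Thus $Y-w=U^{u,h}$ on $[0,T)$, and $w$ extends continuously to $T$ in $\HH^s$. Since $w/(T-t)$ is square integrable, $w(T)=0$. Finally, multiply \eqref{heq} by $T-t$ and use $T-t\le T-v$. As $g$ and $\Bt_R$ are bounded in $\HH^{s-1}$, we obtain $\|w(t)\|_s\le\|x-u\|_s+C_R\sqrt T$. Decreasing $T_R$ gives \eqref{meet}.
\end{proof}

\begin{lemma}\label{subinv}
Let $U$ solve \eqref{tw} with $h=0$, where $U(0)$ has law $\G$ and is independent of $W$. For every $T>0$ and every Borel set $E$,
\[
\PP\Big(U(T)\in E,\ \sup_{t\le T}\|U(t)\|_s<R\Big)\le\G(E).
\]
\end{lemma}

\begin{proof}
Let $\Pi_K$ be the projection onto the frequencies $|k|\le K$. Let $U^K$ solve \eqref{tw} with $h=0$, the same initial value, and $\Pi_K\Bt(\Pi_K\,\cdot)$ in place of $\Bt_R$.

On $\Pi_K\HH$, the map $v\mapsto\Pi_K\Bt(u,v)$ is skew-symmetric for the inner product of $\HH^\sigma$, so it has zero trace. The map $v\mapsto\Pi_K\Bt(v,u)$ also has zero trace. Indeed, its diagonal blocks in the complex Fourier basis involve only the mean of $\nabla\Lambda^\sigma u$, which vanishes. Hence the vector field $\Pi_K\Bt$ on $\Pi_K\HH$ is divergence-free and tangent to the level sets of the Gaussian density $ce^{-\mu\|u\|_\sigma^2}$. The finite-dimensional diffusion $\Pi_KU^K$ therefore does not explode, and this density is invariant for it. The remaining modes form an independent stationary Ornstein-Uhlenbeck process. It follows that $U^K(T)$ has law $\G$.

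On the event $\{\sup_{t\le T}\|U\|_s<R\}$ the cut-off is inactive, and $\Pi_K\Bt(\Pi_KU)\to\Bt(U)$ in $\mathrm C([0,T];\HH^{s-1})$. Lemma \ref{bilinear} and the singular Gronwall inequality then give $U^K\to U$ in $\mathrm C([0,T];\HH^s)$ on this event. For every bounded continuous $\varphi\ge0$ on $\HH^s$, Fatou's lemma yields
\[
\EE\Big[\varphi(U(T));\ \sup_{t\le T}\|U\|_s<R\Big]\le\int\varphi\dd\G,
\]
which implies the claim.
\end{proof}

\section{Stochastic convective Brinkman-Forchheimer extended Darcy equations}\label{stoch}

We use the following facts from \cite[Theorem 4.4]{GM}; see also \cite{Mo1}. For $x\in\HH$, equation \eqref{abstract} has a pathwise unique adapted solution with paths in
\[
\mathrm C([0,T];\HH)\cap\mathrm L^2(0,T;\VV)\cap\mathrm L^{r+1}((0,T)\times\TT^d),
\]
and $\EE\int_0^T\|X\|_1^2\dd t\le C(\|x\|_0^2+T)$. If $x\in\VV$, then $X\in\mathrm L^2(0,T;\HH^2)$ almost surely. By \eqref{mono}, the solution depends continuously on $x$, so the semigroup is Feller.

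The proof of the next proposition combines the low-mode feedback of asymptotic coupling (see \cite{GMR}) with the dyadic time decomposition of Lebeau and Robbiano \cite{LR}.

\begin{proposition}\label{regular}
The measures $\Pt_t(x,\cdot)$, $t>0$, $x\in\HH$, are mutually equivalent. There is a unique invariant probability measure $\nu$. It is equivalent to all of them, and $\nu(\Es)=1$.
\end{proposition}

\begin{proof}
Fix $T>0$ and $x,x'\in\HH$. For $n\ge0$ put $t_n=T(1-2^{-n})$, and let $\Pi^n$ project onto the frequencies with $\frac\mu2|k|^2\le4^n$. Let $X'$ solve \eqref{abstract} from $x'$ with the additional drift $h=4^n\Pi^n(X-X')$ on $[t_n,t_{n+1})$. This bounded linear coupling does not affect solvability on any of these intervals.

By \eqref{mono}, the difference $w=X-X'$ satisfies $\frac12\frac{\mathrm d}{\mathrm dt}\|w\|_0^2\le(\kappa-4^n)\|w\|_0^2$ on $[t_n,t_{n+1})$. For $n\ge1$ and $t$ in this interval, it follows that
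\[
\|w(t)\|_0\le e^{\kappa T-2^{n-2}T}\|x-x'\|_0,\qquad \|h(t)\|_\e\le C4^{n(1+\e/2)}\|w(t)\|_0 .
\]
Thus $\|h\|_\e$ is bounded by a deterministic constant, and $X'(t)\to X(T)$ as $t\uparrow T$. By Girsanov's theorem, $X'$ solves \eqref{abstract} from $x'$ under an equivalent probability measure. Hence $\Pt_T(x,\cdot)\sim\Pt_T(x',\cdot)$. The Chapman-Kolmogorov equation extends the equivalence to different times.

The energy estimate and the Krylov-Bogoliubov theorem give an invariant measure $\nu$. The identity $\nu=\int\Pt_t(x,\cdot)\,\nu(\mathrm dx)$ shows that it belongs to the same measure class. It is unique by Doob's theorem \cite[Theorem 4.2.1]{DZ}. Finally, $\Pt_t(0,\HH^2)=1$ for almost every $t$, and $\HH^2\subset\Es$.
\end{proof}

From now on $\nu$ denotes the invariant measure. The next lemma lets us find its null sets by looking only at small times. In particular, we need no global regularity theory.

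\begin{lemma}\label{escape}
Let $E\subset\HH$ be a Borel set such that $\lim_{T\downarrow0}\Pt_T(x,E)=0$ for every $x\in E$. Then $\nu(E)=0$.
\end{lemma}

\begin{proof}
Let $K\subset E$ be compact. Then $\Pt_T(x,K)\to0$ for $x\in K$ by assumption, and for $x\notin K$ by continuity of the paths. Hence $\nu(K)=\int\Pt_T(x,K)\,\nu(\mathrm dx)\to0$. The claim follows by inner regularity.
\end{proof}

For small times we solve the mild equation
\begin{equation}\label{mild}
X(t)=e^{-tL}x+\int_0^te^{-(t-v)L}\Nc(X(v))\dd v+Z(t)
\end{equation}
path by path. We call a path $Z$ \emph{admissible} on $[0,T]$ if $Z(0)=0$, if it is continuous in $\Cs^a$ for all $a<s_0$, and if $\sup_{t\le T}\|Z(t)\|_\infty\le1$. The probability that the stochastic convolution is admissible tends to $1$ as $T\downarrow0$.

\begin{lemma}\label{localsol}
For $x\in\Es$ there is $T_x>0$ such that, for $T\le T_x$ and every admissible $Z$, equation \eqref{mild} has a solution $X\in\mathrm C([0,T];\Es)$ with the following properties.
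\begin{enumerate}
\item[(a)] The solutions for two admissible paths $Z$ and $Z'$ satisfy
\[
\sup_{t\le T}\|(X-Z)-(X'-Z')\|_\infty\le\tfrac12\sup_{t\le T}\|Z-Z'\|_\infty .
\]
\item[(b)] If $0<a<\min\{s_0,m+2\}$, then $X\in\mathrm C((0,T];\Cs^a)$. Its norm on $[T/2,T]$ is bounded in terms of $a$, $T$, $\|x\|_\infty$ and $\sup_{t\le T}\|Z\|_{\Cs^a}$.
\item[(c)] If $x\in\Os$, there is $t_1>0$, depending on $Z$, such that $X\in\mathrm C((0,t_1];\Cs^a)$ for all $0<a<s_0$.
\end{enumerate}
In (b) and (c), the continuity extends to $t=0$ if $x\in\Cs^a$. On the event that the stochastic convolution is admissible, $X$ is almost surely the solution of \eqref{abstract}.
\end{lemma}

\begin{proof}
The map $\Nc:\Es\to\Cs^{-1}$ is Lipschitz on bounded sets. Consider the ball of radius $\|x\|_\infty+2$ in $\mathrm C([0,T];\Es)$. By \eqref{heat}, for small $T$ the integral in \eqref{mild} has norm at most $1$ and Lipschitz constant at most $\frac13$ on this ball. This gives the solution and (a). The difference $X-Z$ solves a heat equation with a force bounded in $\HH^{-1}$. Hence $X$ lies in the energy class, and \eqref{mono} identifies it with the solution of \eqref{abstract}.

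If $\Nc(X)$ is bounded in $\Cs^c$, then the integral in \eqref{mild} is continuous in $\Cs^{c'}$ for every $c'<c+2$. We first apply this with $c=-1$. Next, $F$ is $\mathrm C^1$ and is locally of class $\mathrm C^{c}$ for every $c<m$. So if $X$ is bounded in $\Cs^c$ with $c>0$, then $\Nc(X)$ is bounded in $\Cs^{c'}$ for every $c'<\min\{c-1,m\}$. Each repetition thus raises the exponent of $X$ from $c$ to any number that is at most $a$ and less than $\min\{c+1,m+2\}$. Finitely many repetitions give (b) on $[0,T]$ when $x\in\Cs^a$. For general $x$ we restart \eqref{mild} at a slightly later time in each repetition.

If $x\in\Os$, then $|X|$ is bounded below on some interval $[0,t_1]$. There $F$ is smooth near the range of $X$, so the restriction involving $m$ disappears. This proves (c).
\end{proof}

\section{Stagnation points}\label{stag}

\subsection{Non-degeneracy}

\begin{proposition}\label{generic}
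The invariant measure has the following properties.
\begin{enumerate}
\item[(a)] For $\nu$-almost every $u$, we have $u\in\Cs^a$ for all $a<\min\{s_0,m+2\}$, and every zero of $u$ is non-degenerate.
\item[(b)] For each $z\in\TT^d$, the law of $u(z)$ under $\nu$ is absolutely continuous.
\item[(c)] $\nu(\Os\setminus\Cs^{s_1})=0$, $\nu(\Os)>0$ and $\nu(\Ss)>0$.
\end{enumerate}
\end{proposition}

For the proof we fix $x\in\Es$ and $T\le T_x$, and we isolate $d$ coordinates of the noise. Let $\cc\in\R^d$ be the spatial mean of $\Wc(T)$, and write
\begin{equation}\label{split}
\Wc(t)=\Wc^\circ(t)+\frac{\max\{t,0\}}T\,\cc,\qquad t\le T .
\end{equation}
Then $\cc$ is a non-degenerate Gaussian vector, independent of $\Wc^\circ$. Correspondingly,
\[
Z(t)=Z^\circ(t)+\ell(t)\cc,\qquad \ell(t)=\frac{1-e^{-\mu t}}{\mu T},
\]
where $Z^\circ$ depends only on $\Wc^\circ$. Given $\Wc^\circ$, let $K$ be the compact set of those $\cc$ for which $Z$ is admissible. For $\cc\in K$, let $X^{\cc}$ be the solution from Lemma \ref{localsol}.

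\begin{lemma}\label{sard}
Fix $\Wc^\circ$ and a Lebesgue null set $N\subset\TT^d$. For almost every $\cc\in K$, all zeros of $X^{\cc}(T)$ are non-degenerate and lie outside $N$.
\end{lemma}

\begin{proof}
Put $u^{\cc}=X^{\cc}(T)$ and $\lambda=\ell(T)/2$. Since $\ell$ is increasing, Lemma \ref{localsol}(a) gives
\begin{equation}\label{bilip}
\lambda|\cc-\cc'|\le|u^{\cc}(z)-u^{\cc'}(z)|\le3\lambda|\cc-\cc'|\qquad(z\in\TT^d,\ \cc,\cc'\in K).
\end{equation}
By Lemma \ref{localsol}(b), the fields $u^{\cc}$ are bounded in $\mathrm C^2$. Hence $\cc\mapsto u^{\cc}$ is continuous into $\mathrm C^1$.

Let $S$ be the compact set of points at which some $u^{\cc}$ vanishes. By \eqref{bilip}, each $z\in S$ determines a unique such value $\cc(z)$. Put $M(z)=(\nabla u^{\cc(z)})(z)$. For $z,z'\in S$, we apply \eqref{bilip} at $z'$ and then Taylor's formula at $z$ to get
\begin{equation}\label{lip}
\lambda|\cc(z')-\cc(z)|\le|u^{\cc(z)}(z')|\le|M(z)(z'-z)|+C|z'-z|^2 .
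\end{equation}
Thus $z\mapsto\cc(z)$ is Lipschitz on $S$, and $\cc(S\cap N)$ is a null set.

Extend this map to a Lipschitz map on $\TT^d$. Almost every $z\in S$ is a density point of $S$ at which the extension is differentiable. At such a point, \eqref{lip} implies $\lambda|\nabla\cc(z)v|\le|M(z)v|$ for all $v\in\R^d$. Hence $\det\nabla\cc=0$ almost everywhere on the compact set $S_0=\{z\in S:\det M(z)=0\}$. By the area formula, $\cc(S_0)$ is a null set. Every value in $K\setminus\cc(S_0\cup(S\cap N))$ has the required property.
\end{proof}

\begin{proof}[Proof of Proposition \ref{generic}]
Let $E$ be the set of fields in $\Es$ for which (a) fails. By Lemmas \ref{localsol} and \ref{sard} and Fubini's theorem, for $x\in\Es$ and $T\le T_x$,
\begin{equation}\label{notadm}
\Pt_T(x,E)\le\PP(Z\text{ is not admissible on }[0,T]).
\end{equation}
Lemma \ref{escape} gives $\nu(E)=0$. By \eqref{bilip}, the map $\cc\mapsto u^{\cc}(z)$ has a Lipschitz inverse. So \eqref{notadm} also holds for $E=\{u\in\Es:u(z)\in N'\}$ when $N'\subset\R^d$ is a Borel null set. This proves (b).

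The first claim in (c) follows from Lemmas \ref{localsol}(c) and \ref{escape}. A nonzero constant field is an interior point of $\Os$ in $\Es$. The divergence-free field $(\sin z_2,\dots,\sin z_d,\sin z_1)$ has a non-degenerate zero, so it is an interior point of $\Ss$ by Brouwer degree. Starting from these two fields, Lemma \ref{localsol} gives $\Pt_T(x,\Os)>0$ and $\Pt_T(x,\Ss)>0$, respectively, for small $T$. Proposition \ref{regular} completes the proof.
\end{proof}

\subsection{The small-scale law}
In this subsection we assume $\e\ge\e_*$, so that $m<\infty$ and $s_0\ge m+2$. Let $\Psi$ be the space of real divergence-free Schwartz fields on $\R^d$ whose Fourier transform has compact support in $\{1<|\xi|<2\}$. For $\psi\in\Psi$ and a continuous periodic field $u$, define
\[
A_j^\psi(u,z)=2^{j(m+2)}\int_{\R^d}u(z+2^{-j}\zeta)\cdot\psi(\zeta)\dd\zeta,\qquad
\Ac^\psi(u,z)=\lim_{n\to\infty}\frac1n\sum_{j=1}^nA_j^\psi(u,z),
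\]
whenever the limit exists. The coefficient $A_j^\psi$ involves only the frequencies $2^j<|k|<2^{j+1}$, and
\begin{equation}\label{coef}
A_j^\psi(\Pc u,z)=A_j^\psi(u,z),\qquad |A_j^\psi(u,z)|\le C2^{j(m+2-a)}\|u\|_{\Cs^a}.
\end{equation}
For an invertible matrix $M$, let $\mathcal L_M$ be the Fourier multiplier on $\R^d$ with symbol
\[
\mu|\xi|^2+\frac\varsigma2\big|(M^{-1})^{\top}\xi\big|^2 .
\]
It maps $\Psi$ bijectively onto itself. We put
\[
\Theta^\psi(M)=\int_{\R^d}F_m(M\zeta)\cdot(\mathcal L_M^{-1}\psi)(\zeta)\dd\zeta .
\]

\begin{theorem}\label{local}
Assume Hypothesis \ref{hyp} and $\e\ge\e_*$, and let $\psi\in\Psi$. For $\nu$-almost every $u$, we have $\Ac^\psi(u,z)=0$ for almost every $z\in\TT^d$, whereas
\begin{equation}\label{law}
\Ac^\psi(u,z)=-b\,\Theta^\psi(\nabla u(z))\qquad\text{at every zero $z$ of $u$.}
\end{equation}
\end{theorem}

\begin{proof}
Non-degenerate zeros depend continuously on $u\in\mathrm C^1$. Hence the $\mathrm C^1$ fields that have only non-degenerate zeros and satisfy the conclusion form a Borel set. By Lemma \ref{escape}, it suffices to fix $x\in\Es$ and $T\le T_x$ and to show that $X(T)$ belongs to this set almost surely on the event that $Z$ is admissible.

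\medskip\noindent\textbf{Step 1.} \emph{Two laws of large numbers.}
Fix $z\in\TT^d$. The variables $A_j^\psi(Z(T),z)$ are independent centred Gaussians, with variances at most $C4^{j(m+2-s_0)}\le C$. Hence, almost surely,
\begin{equation}\label{lln1}
\Ac^\psi(Z(T),z)=0 .
\end{equation}

Put $\psi_\theta=e^{\mu\theta\Delta}\psi$ and $\varrho=1+|\zeta|+\theta$. The support condition on $\hat\psi$ gives
\begin{equation}\label{decay}
|\psi_\theta(\zeta)|\le C_n\varrho^{-n}\qquad\text{for all }n .
\end{equation}
For a path $B$ in $\R^d$ of at most linear growth, define
\[
\Phi(M,B)=\int_0^\infty\!\!\int_{\R^d}F_m(M\zeta-B(\theta))\cdot\psi_\theta(\zeta)\dd\zeta\dd\theta .
\]
On bounded sets of matrices, both $|\Phi(\cdot,B)|$ and its Lipschitz constant are at most $C\Upsilon(B)$, where $\Upsilon(B)=\int_0^\infty(1+|B(\theta)|)^m(1+\theta)^{-m-2}\dd\theta$.

The process $B_z(v)=\Wc(T,z)-\Wc(T-v,z)$, $v\ge0$, is a Brownian motion with covariance $\varsigma\mathrm I$, and $\EE\Upsilon(B_z)<\infty$. For invertible $M$, a change of variables gives
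\[
\EE\Phi(M,B_z)=\int_{\R^d}F_m(M\zeta)\cdot\int_0^\infty\EE\psi_\theta\big(\zeta+M^{-1}B_z(\theta)\big)\dd\theta\dd\zeta=\Theta^\psi(M).
\]
For the last equality, note that the inner expectation has Fourier transform
\[
\exp\Big(-\theta\mu|\xi|^2-\frac{\theta\varsigma}2|(M^{-1})^\top\xi|^2\Big)\hat\psi(\xi).
\]
Put $B_z^j(\theta)=2^jB_z(4^{-j}\theta)$. Brownian scaling preserves Wiener measure and is ergodic. We apply Birkhoff's theorem to $\Upsilon$ and to $\Phi(M,\cdot)$ for rational $M$. By the Lipschitz bound, almost surely,
\begin{equation}\label{lln2}
\frac1n\sum_{j=1}^n\Phi(M,B_z^j)\longrightarrow\Theta^\psi(M)\qquad\text{for all invertible }M .
\end{equation}

\medskip\noindent\textbf{Step 2.} \emph{The zeros are typical points.}
We use the decomposition \eqref{split}. By Fubini's theorem, for almost every $\Wc^\circ$ there are a value $\cc_0$ and a null set $N\subset\TT^d$ such that, for the noise with $\cc=\cc_0$, both \eqref{lln1} and \eqref{lln2} hold at all $z\notin N$. Fix such $\Wc^\circ$, $\cc_0$ and $N$. From now on, $B_z$ refers to the noise with $\cc=\cc_0$.

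A change of $\cc$ adds a constant field to $Z(T)$, so \eqref{lln1} holds outside $N$ for every $\cc$. By Lemma \ref{sard}, for almost every $\cc\in K$ the zeros of $X^{\cc}(T)$ are non-degenerate and lie outside $N$. We fix such a $\cc$ and write $X=X^{\cc}$. The rest of the proof is deterministic, and the constants may depend on the path.

\medskip\noindent\textbf{Step 3.} \emph{Reduction to the least smooth term.}
By Lemma \ref{localsol}(b), $X$ is bounded on $[T/2,T]$ in $\Cs^a$ for every $a<m+2$. The map $F-bF_m$ is locally of class $\mathrm C^{a}$ for some $a>m$. Hence $\Nc(X)+b\Pc F_m(X)$ is bounded on this interval in $\Cs^a$ for some $a>m$. Restarting \eqref{mild} at $T/2$, we find that
\[
X(T)-Z(T)+b\int_0^{T/2}e^{-vL}\Pc F_m(X(T-v))\dd v
\]
belongs to $\Cs^a$ for some $a>m+2$. By \eqref{coef} and the substitution $v=4^{-j}\theta$,
\begin{equation}\label{reduce}
A_j^\psi(X(T),z)=A_j^\psi(Z(T),z)-bI_j(z)+o(1),
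\end{equation}
where
\[
I_j(z)=\int_0^{4^jT/2}\!\!\int_{\R^d}e^{-\mu4^{-j}\theta}\,2^{jm}F_m\big(X(T-4^{-j}\theta,z+2^{-j}\zeta)\big)\cdot\psi_\theta(\zeta)\dd\zeta\dd\theta .
\]

\medskip\noindent\textbf{Step 4.} \emph{Points where the velocity does not vanish.}
Suppose that $X(T,z)\ne0$. Write $F_m$ as the sum of a smooth map and a map supported in $\{|y|\le\frac12|X(T,z)|\}$. The contribution of the smooth map to $I_j(z)$ tends to zero, as in Step 3. The second map, composed with $X$, is bounded and vanishes near $(T,z)$. Its contribution comes from the region $\varrho\ge c2^j$, so it tends to zero by \eqref{decay}. By \eqref{lln1} and \eqref{reduce}, $\Ac^\psi(X(T),z)=0$ at every $z\notin N$ that is not one of the finitely many zeros.

\medskip\noindent\textbf{Step 5.} \emph{Stagnation points.}
Suppose that $X(T,z)=0$, and put $M=\nabla X(T,z)$ and $\eta=\frac1{4m}$. The drift $-LX+\Nc(X)$ is bounded on $[T/2,T]\times\TT^d$. Also $X(T)\in\mathrm C^2$, and $\Wc$ is H\"older continuous of order $\frac12-\eta$ with values in $\mathrm C^1$. Therefore, for $0\le v\le T/2$ and $y\in\R^d$,
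\[
|X(T-v,z+y)-My+B_z(v)|\le C\big(|y|^2+v^{\frac12-\eta}|y|+v\big).
\]
The last term also accounts for the difference between $\cc$ and $\cc_0$. Moreover, $|B_z(v)|\le C(v^{\frac12-\eta}+v)$ for all $v\ge0$. After rescaling, these bounds give
\begin{align*}
\big|2^jX(T-4^{-j}\theta,z+2^{-j}\zeta)-\big(M\zeta-B_z^j(\theta)\big)\big|&\le C4^{j\eta}2^{-j}\varrho^2,\\
|M\zeta-B_z^j(\theta)|&\le C4^{j\eta}\varrho .
\end{align*}
We have $|F_m(y+y')-F_m(y)|\le m(|y|+|y'|)^{m-1}|y'|$. By homogeneity of $F_m$, it follows that
\[
\big|2^{jm}F_m\big(X(T-4^{-j}\theta,z+2^{-j}\zeta)\big)-F_m\big(M\zeta-B_z^j(\theta)\big)\big|\le C2^{-j/2}\varrho^{2m}.
\]
The weight $e^{-\mu4^{-j}\theta}\mathbf 1_{\{\theta\le4^jT/2\}}$ differs from $1$ by at most $C4^{-j}\theta$. With \eqref{decay}, we obtain
\[
I_j(z)=\Phi(M,B_z^j)+O(2^{-j/2}).
\]
Since $z\notin N$ and $M$ is invertible, \eqref{lln1}, \eqref{lln2} and \eqref{reduce} give \eqref{law}.
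\end{proof}

It remains to check that the pressure cannot absorb the singular part of the drag. This uses incompressibility, through the condition $\operatorname{tr}\nabla u=0$. We fix a countable set $\Psi_0\subset\Psi$ that is dense in the Schwartz topology.

\begin{lemma}\label{nonzero}
If $M$ is invertible and $\operatorname{tr}M=0$, then $\Theta^\psi(M)\ne0$ for some $\psi\in\Psi_0$.
\end{lemma}

\begin{proof}
Suppose not. Then, by density and the bijectivity of $\mathcal L_M$, the field $F_m(M\zeta)$ annihilates $\Psi$. We test it against $e_i\partial_k\phi-e_k\partial_i\phi$, where $\hat\phi$ is supported in the annulus. This shows that the antisymmetric part of its Jacobian has a Fourier transform vanishing on the annulus. By homogeneity, this transform is supported at the origin, so the antisymmetric part is a polynomial. With $y=M\zeta$, twice the antisymmetric part equals
\[
|y|^{m-3}\Big[|y|^2(M-M^\top)+(m-1)\big(yy^\top M-M^\top yy^\top\big)\Big].
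\]
Since $m$ is not an odd integer, $|y|^{m-3}$ is not a rational function. Hence the bracket vanishes identically. Applying it to $y$ gives
\[
|y|^2(M-mM^\top)y=-(m-1)(y\cdot My)\,y .
\]
Thus every nonzero vector is an eigenvector of $M-mM^\top$, and this matrix is scalar. Its trace is zero, so $M=mM^\top=m^2M$. As $m>1$, we get $M=0$, a contradiction.
\end{proof}

\section{Equivalence and singularity}\label{final}

We can now prove the main result.

\begin{theorem}\label{main}
Assume Hypothesis \ref{hyp}, and let $\e_*=m+1+\frac d2$. Let $\nu$ be the invariant measure of \eqref{model}, or any transition probability $\Pt_t(x,\cdot)$ with $t>0$ and $x\in\HH$. Then $\nu(\Os)$ and $\nu(\Ss)$ are positive and add up to $1$. Moreover:
\begin{enumerate}
\item[(i)] If $\e<\e_*$, then $\nu$ is equivalent to $\G$.
\item[(ii)] If $\e\ge\e_*$, then $\nu|_\Os$ is equivalent to $\G|_\Os$, and $\nu|_\Ss$ is singular with respect to every Gaussian measure on $\HH$.
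\end{enumerate}
In particular, $\nu$ is absolutely continuous with respect to some Gaussian measure if and only if $\e<\e_*$.
\end{theorem}

\begin{proof}
By Proposition \ref{regular}, it suffices to treat the invariant measure. The first assertion is contained in Propositions \ref{regular} and \ref{generic}(c).

\medskip\noindent\textbf{Step 1.} \emph{Localization.}
By Lemma \ref{compose}, $\Us$ is a countable union of open balls $D$ of $\Cs^{s_1}$ for which
\[
R_D:=1+\sup_{u\in D}\big(\|u\|_s+\|\Rc(u)\|_{\e-1+\delta}\big)<\infty .
\]
Fix such a ball, a number $R\ge3R_D+2$ and a time $T\le T_R$. For $x\in D$, let $\tau$ be the first exit time of $X$ from $D$. Then $\tau>0$ almost surely. This follows from Lemma \ref{localsol}(b) and \eqref{reform} if $\e<\e_*$, and from Lemma \ref{localsol}(c) otherwise.

Put $g(t)=\Rc(X(t))$ for $t<\tau$, and $g(t)=0$ for $t\ge\tau$. Since $\Nc=-\Bt_R+\Rc$ on $D$, we have $X=U^{x,g}$ before time $\tau$. Given $u\in\HH^s$, let $h$ be the control from Proposition \ref{control}. By \eqref{cost} and Girsanov's theorem, there is a probability measure $\QQ\sim\PP$ under which $U^{u,h}$ has the law of $U^{u,0}$. If $u=x$, Pinsker's inequality gives
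\begin{equation}\label{pinsker}
\sup_{\Gamma}|\QQ(\Gamma)-\PP(\Gamma)|\le C_RT^{\delta/2},
\end{equation}
where the supremum is over all events.

\medskip\noindent\textbf{Step 2.} \emph{Gaussian null sets in $\Us$ are $\nu$-null.}
Let $E\subset D$ be a Borel set with $\G(E)=0$, and let $x\in E$. The measure $\G$ charges every ball of $\HH^s$ centred at the origin. By Lemma \ref{subinv}, we can therefore choose $u$ with $\|u\|_s\le R_D$ and
\[
\PP\Big(U^{u,0}(T)\in E,\ \sup_{t\le T}\|U^{u,0}(t)\|_s<R\Big)=0 .
\]
The corresponding event for $U^{u,h}$ is $\QQ$-null, and hence $\PP$-null. On $\{\tau>T\}$, \eqref{meet} gives $U^{u,h}(T)=X(T)$ and $\sup_{t\le T}\|U^{u,h}\|_s\le3R_D+1<R$. Consequently,
\[
\Pt_T(x,E)\le\PP(\tau\le T)\longrightarrow0\qquad\text{as }T\downarrow0 .
\]
Lemma \ref{escape} gives $\nu(E)=0$.

\medskip\noindent\textbf{Step 3.} \emph{The converse.}
Let $E\subset D$ be a Borel set with $\nu(E)=0$. To prove that $\G(E)=0$, we may assume that $E$ is compact in $\HH$. For $x\in E$, take $u=x$ in Step 1. Since $\Pt_T(x,E)=0$ by Proposition \ref{regular}, \eqref{meet} and \eqref{pinsker} give
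\[
\PP\big(U^{x,0}(T)\in E\big)=\QQ\big(U^{x,g}(T)\in E\big)\le\PP(\tau\le T)+C_RT^{\delta/2}\longrightarrow0 .
\]
For $x\in\HH^s\setminus E$, the left side tends to zero by continuity of the paths. Hence the process $U$ of Lemma \ref{subinv} satisfies $\PP(U(T)\in E)\to0$. Applying that lemma to the complement of $E$, we obtain
\[
\G(E)\le\PP(U(T)\in E)+\PP\Big(\sup_{t\le T}\|U(t)\|_s\ge R\Big).
\]
Letting $T\downarrow0$ gives $\G(E)\le\G(\|u\|_s\ge R)$. Letting $R\to\infty$ gives $\G(E)=0$.

\medskip\noindent\textbf{Step 4.} \emph{Equivalence.}
Steps 2 and 3 show that $\nu|_\Us\sim\G|_\Us$. If $\e\ge\e_*$, then $\Os\setminus\Us$ is null for $\G$ and, by Proposition \ref{generic}(c), for $\nu$. This proves the first half of (ii).

If $\e<\e_*$, then $s_1<s_0<m+2$, and $\nu(\Us)=1$ by Proposition \ref{generic}(a). Under $\G$, the mean of $u$ has a density and is independent of the other modes. By Sard's theorem, $0$ is therefore almost surely a regular value of $u$. Thus $\G(\Us)=1$, and (i) follows.

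\medskip\noindent\textbf{Step 5.} \emph{Singularity.}
Let $\e\ge\e_*$. For a $\mathrm C^1$ field $u\in\HH$, let $N(u)$ be the set of points $z$ at which, for some $\psi\in\Psi_0$, the limit $\Ac^\psi(u,z)$ fails to exist or is nonzero. The fields for which $N(u)$ is Lebesgue null form a Borel linear subspace $\Vs$ of $\HH$. For a closed set $J\subset\TT^d$, let $\Sigma_J$ be the Borel set of those $u\in\Vs$ that have only non-degenerate zeros and have a zero in $N(u)\cap J$. By Theorem \ref{local} and Lemma \ref{nonzero}, $\nu|_\Ss$ is concentrated on $\Sigma_{\TT^d}$.

Let $\G'$ be any Gaussian measure on $\HH$, and let $\mathcal H$ be its Cameron-Martin space. We use the standard facts on Gaussian measures in \cite[Chapter 2]{Bo}. By the zero-one law, $\G'(\Vs)\in\{0,1\}$, and we may assume that $\G'(\Vs)=1$. Then $\mathcal H\subset\Vs$, and $\G'$ is a Gaussian measure on $\mathrm C^1$.

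Suppose first that, for some $z$, evaluation at $z$ does not map $\mathcal H$ onto $\R^d$. Then $u(z)$ lies in a fixed affine hyperplane for $\G'$-almost every $u$. By Proposition \ref{generic}(b), $\nu\perp\G'$.

Otherwise, $\TT^d$ is covered by finitely many closed balls $J$, each of which admits $h_1,\dots,h_d\in\mathcal H$ such that the matrix $H(z)=(h_1(z),\dots,h_d(z))$ is invertible on $J$. Fix such a ball and $u\in\Vs$. For every $\cc\in\R^d$, linearity gives
\[
N(u+H\cc)\subset N_*:=N(u)\cup N(h_1)\cup\dots\cup N(h_d),
\]
and $N_*$ is a null set. If $u+H\cc\in\Sigma_J$, then $\cc$ belongs to the image of $N_*\cap J$ under the Lipschitz map $z\mapsto-H(z)^{-1}u(z)$. This image is null. By Fubini's theorem, there is $\cc$ with $\G'(\Sigma_J-H\cc)=0$. The Cameron-Martin theorem then gives $\G'(\Sigma_J)=0$. Hence $\G'(\Sigma_{\TT^d})=0$, which completes the proof.
\end{proof}

\subsection{Identifiability}
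At and beyond the threshold, a single velocity field with a stagnation point distinguishes between drag laws whose least smooth terms differ. A field without stagnation points never does so with certainty.

\begin{corollary}\label{ident}
Consider two systems \eqref{model} that satisfy Hypothesis \ref{hyp} with the same $d$, $\mu$ and $\e$. Let $\nu$ and $\nu'$ be their invariant measures, and let $(m,b)$ and $(m',b')$ be their exponents and coefficients. Suppose that $m<m'$, or that $m=m'<\infty$ and $b\ne b'$.
\begin{enumerate}
\item[(i)] If $\e<m+1+\frac d2$, then $\nu\sim\nu'$.
\item[(ii)] If $\e\ge m+1+\frac d2$, then $\nu|_\Os\sim\nu'|_\Os$ and $\nu|_\Ss\perp\nu'|_\Ss$.
\end{enumerate}
The same holds for the transition probabilities at all positive times.
\end{corollary}

\begin{proof}
The equivalences follow from Theorem \ref{main}. For the singularity, we define $\Ac^\psi$ and $\Theta^\psi$ with the exponent $m$. Put $b''=b'$ if $m'=m$, and $b''=0$ if $m'>m$. In both cases $b''\ne b$.

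The proof of Theorem \ref{local} uses the pair $(m,b)$ only through three facts: $s_0\ge m+2$, the solution lies in $\Cs^a$ for all $a<m+2$, and $F-bF_m$ is locally of class $\mathrm C^a$ for some $a>m$. These facts hold for the second system with the pair $(m,b'')$. Hence $\nu'$-almost every field satisfies \eqref{law} with $b''$ in place of $b$, for all $\psi\in\Psi_0$. By Lemma \ref{nonzero}, a field with a non-degenerate zero cannot satisfy both versions of \eqref{law}. The last assertion follows from Proposition \ref{regular}.
\end{proof}

\end{document}
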